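# Robust Sparse Mean Estimation under Minimal Moments: A $k^{5/2}$ Barrier and an Estimator for Infinite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a $k$-sparse mean in $\mathbb R^d$ from $\epsilon$-corrupted samples when the clean distribution has only bounded covariance, or no finite variance at all. The computational cost of this problem is usually described as quadratic: about $k$ samples suffice statistically, while efficient algorithms need about $k^2$. We show that under bounded covariance alone the gap is larger. Statistical query algorithms with polynomially many queries need $k^{5/2-o(1)}/\epsilon$ samples to reach the optimal error $O(\sqrt\epsilon)$. The exponent stays above $2$ when the coordinates have bounded moments of any fixed order below $8/3$. The hard instances use a hat-guessing construction that hides informative samples among uninformative ones. We also give a polynomial-time estimator that needs only directional moments of order $p\in(1,2]$ and no knowledge of $k$. It attains the optimal error with $O(k\log d/\epsilon)$ samples when the nonzero entries exceed the noise level divided by $\log k$, and with $O(e^{\sqrt k}\log d/\epsilon)$ samples for arbitrary signals.

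## 1 Introduction

Robust estimators are meant for data about which little can be assumed. For dense mean estimation this goal has largely been met: a bound on the covariance suffices for optimal error in polynomial time, with the same sample size as without computational constraints [DKP20]. For sparse means, the known efficient estimators with optimal error all assume more. We ask whether they have to.

**Definition 1.1 (Strong contamination).** First, $n$ independent samples are drawn from $\mathbb P$. An adversary who sees all of them then replaces at most $\lceil\epsilon n\rceil$ by arbitrary points.

Suppose that $\mathbb P$ has a $k$-sparse mean $\mu^\star$ and covariance $\Sigma\preceq I$. The optimal error is $\Theta(\sqrt\epsilon)$, and an inefficient estimator attains it with $\tilde O(k/\epsilon)$ samples [Dep20, PBR20]. There is evidence that efficient estimators need about $k^2$ samples even for Gaussian data [DKS17, BB20]. Diakonikolas, Kane, Lee and Pensia [DKLP22] attain $\tilde O(k^2/\epsilon)$ when every coordinate also has a bounded fourth moment. Ma, Chen, He, Fattahi and Hu [MCH+23] attain $\tilde O(k/\epsilon)$ under a third-moment condition, provided that every nonzero entry of $\mu^\star$ is at least of order $\sqrt\epsilon$. Their experiments suggest that even a finite variance may be unnecessary. This raises the following question.

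> *What can be computed when the additional moment assumptions are dropped? Is the computational-statistical gap still quadratic?*

Our contributions are as follows; see Table 1.

- **A super-quadratic barrier.** Under bounded covariance, efficient statistical query (SQ) algorithms need $k^{5/2-o(1)}/\epsilon$ samples. This holds for every $\epsilon\in(0,1/2)$ and every constant multiple of the optimal error.
- **A necessary signal strength.** Near-linear sample complexity in this model requires nonzero entries of size at least $k^{-1/5-o(1)}\sqrt\epsilon$.
- **An estimator for infinite variance.** We give a polynomial-time estimator with optimal error under directional moments of order $p\in(1,2]$. Its sample size is logarithmic in $d$ for every signal, and it is not told $k$.

| Result | Assumption besides $\Sigma\preceq I$ | Samples | Type |
|---|---|---|---|
| [Dep20, PBR20] | none | $k/\epsilon$ | inefficient estimator |
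| [DKS17, BB20] | Gaussian data | $k^{2-o(1)}$ | lower bound |
| [DKLP22] | fourth moments | $k^2/\epsilon$ | polynomial time |
| [MCH+23] | third moments, $\mu^\star_{\min}\gtrsim\sqrt\epsilon$ | $k/\epsilon$ | near-linear time |
| **Theorem 4.1** | none | $k^{5/2-o(1)}/\epsilon$ | SQ lower bound |
| **Theorem 4.2** | $\mu^\star_{\min}\gtrsim\sqrt\epsilon/\log k$ | $k/\epsilon$ | polynomial time |
| **Theorem 4.2** | none | $e^{\sqrt k}/\epsilon$ | polynomial time |

*Table 1. Sample sizes for error $O(\sqrt\epsilon)$, without factors of $\log d$.*

## 2 Related Work

**Efficient estimators.** Polynomial-time robust sparse estimation began with [BDLS17], using a semidefinite relaxation of sparse PCA. The work closest to ours is [DKLP22]. It truncates each coordinate, observes that truncation can inflate the covariance, and controls this effect with fourth moments. The faster algorithm of [IP26] keeps that assumption. For dense means with infinite variance, efficient optimal estimators are given in [CTBJ22]. Our estimator follows the two-stage design of [MCH+23], with support identification followed by dense estimation.

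**Computational lower bounds.** The quadratic SQ bound is due to [DKS17], and [BB20] derives a quadratic bound from a variant of the planted clique conjecture. Larger exponents appear in [DKK+22], but only for error $o(\sqrt\epsilon)$, which is statistically impossible in our setting. As in [DKS17], our outliers cancel the first moment of the inliers. We analyze the instances by the correlation method of [FGR+17]. The construction draws on Ebert's hat game, in which a covering code concentrates the players' mistakes on a rare event [LS02], and on key predistribution, in which each party holds a slice of a common table [Blo84].

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean norm. The restriction of $x$ to an index set $I$ is $[x]_I$. The smallest nonzero magnitude in $\mu^\star$ is $\mu^\star_{\min}$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

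## 3 Overview of Our Approach

**Definition 3.1 (Statistical queries [FGR+17]).** The oracle $\mathrm{VSTAT}(n)$ for a distribution $\mathbb Q$ receives a function $f$ with values in $[0,1]$. It returns $P=\mathbb E_{\mathbb Q}f$ up to an adversarial error of at most $\max\{1/n,\sqrt{P(1-P)/n}\}$. An SQ algorithm accesses the data only through adaptive queries to this oracle.

The parameter $n$ represents the sample size, and the number of queries represents the running time.

**Why $k^2$ can fail.** Take $\epsilon$ constant. Outliers that hide a mean spread over $k$ coordinates create correlations of order $1/k$ between those coordinates. If the products $X_jX_l$ have bounded variance, then $k^2$ samples reveal these correlations.

With only two moments, a coordinate may be zero most of the time and of size $\sqrt k$ otherwise. If two such coordinates are often nonzero together, their product is much noisier. This alone does not give a lower bound, because an algorithm may discard the samples that cause the noise. Those samples must also be unrecognizable to an algorithm that can enumerate $d^{O(1)}$ guesses.

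**Hiding the informative samples.** In our basic block, a random *probe* reads a secret table at many positions, some of which raise an *alarm*. Each coordinate is an *observer* that holds a $1/q$ fraction of the table and has a *blind spot*. It fires if the probe concerns its part of the table and it sees no alarm. Signal is planted only on probes with exactly one alarm.

A blind spot contains one alarm on average, so a constant fraction of an observer's firings is informative. Two blind spots overlap in a region with only $1/q$ alarms on average, so most joint firings are noise. Deciding which joint firings are informative requires table entries that neither observer holds.

**Removing the moment conditions in the algorithm.** A sharp truncation can destroy cancellations between coordinates. We instead switch large values off slowly, on a logarithmic scale. For $L\ge1$, let

$$
\theta(t)=\frac\pi2\min\Big\{1,\Big(\frac{\log|t|}{L}-1\Big)_+\Big\},\qquad \psi(t)=t\cos\theta(t),
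$$

with $\theta(0)=0$. Applying $\psi$ to each coordinate increases the covariance by at most a matrix with entries $O(L^{-2})$. The calculation is that of the IMS localization formula for Schrödinger operators [CFKS87].

**Algorithm 1.** The inputs are the sample and $\epsilon,\sigma,p,\delta$. Put $\rho=\sigma\epsilon^{1-1/p}$, and let $C_0$ be a large universal constant. The routine Filter is given in Lemma 5.2.

- *Pre-processing.* Form $J=100\lceil\epsilon n\rceil$ groups of size $\lfloor n/J\rfloor$. Let $Y_i$ be the $i$th group mean divided by $40\rho$. Set $L=\frac1{10}\log(J/\log(d/\delta))$ and $s=\lfloor L^2\rfloor$.
- *Stage 1.* Let $z$ be the coordinate-wise median of the $Y_i$, rounded to the nearest integer vector. Run Filter on the points $z+\psi(Y_i-z)$ with
$$\mathcal M_s=\Big\{M\succeq0:\ \operatorname{tr}M\le1,\ \textstyle\sum_{j,l}|M_{jl}|\le s\Big\}.$$
Call the result $\tilde\mu$, and set $I=\{j:|\tilde\mu_j|>2\sqrt{C_0/s}\}$.
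- *Stage 2.* Run Filter on the points $[Y_i]_I$ with $\{M\succeq0:\operatorname{tr}M\le1\}$. Multiply the result by $40\rho$ and extend it by zero outside $I$.

## 4 Main Results

### 4.1 A Super-Quadratic Barrier

**Theorem 4.1 (SQ lower bound).** *Fix $p\in[2,3]$, $\eta\in(0,1)$ and $R,r\ge1$, and let $\alpha=5p/(4p-4)$. There is a constant $C$ with the following property. For all $k\ge C$, $d\ge k^C$ and $\epsilon\in(0,1/2)$, there is a finite family of distributions $\mathbb Q_\vartheta=(1-\epsilon)\mathbb P_\vartheta+\epsilon\mathbb B_\vartheta$ on $\mathbb R^d$ such that:*

- ***Clean data.** Each $\mathbb P_\vartheta$ has a $k$-sparse mean $\mu_\vartheta$ whose nonzero entries are at least $\sqrt{\epsilon/k}$. Its covariance is at most $I$, and $\mathbb E|X_j-\mu_{\vartheta,j}|^p\le\epsilon^{1-p/2}$ for all $j$.*
- ***Hardness.** Consider any randomized algorithm that makes at most $d^r$ queries to $\mathrm{VSTAT}(n)$, where*
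$$n\le k^{\alpha-\eta}/\epsilon .$$
*For some $\vartheta$ and some valid oracle for $\mathbb Q_\vartheta$, its output satisfies $\|\hat\mu-\mu_\vartheta\|>R\sqrt\epsilon$ with probability at least $9/10$.*

At $p=2$ the coordinate condition follows from $\Sigma\preceq I$, and $\alpha=5/2$. More generally, $\alpha>2$ for every $p<8/3$. The adversary only adds independent outliers.

**Comparison to the existing results.** Take $d=\lceil k^{\log k}\rceil$. Then no SQ algorithm with $\operatorname{poly}(d)$ queries reaches error $O(\sqrt\epsilon)$ with $n=k^{2.49}\operatorname{polylog}(d)/\epsilon$. Within this model, the $\tilde O(k^2/\epsilon)$ guarantee of [DKLP22] therefore cannot be extended to bounded covariance alone.

The theorem also limits how far the signal condition of [MCH+23] can be relaxed under bounded covariance. For fixed $c\in(0,3/10)$, apply it with sparsity $\lfloor k^{2/5+2c}\rfloor$. The resulting means are $k$-sparse with $\mu^\star_{\min}\ge k^{-1/5-c}\sqrt\epsilon$, and they require $n\ge k^{1+4c}/\epsilon$.

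**Proof sketch.** We take a product of $m$ blocks, so that $k\approx q^{2m}$ when $p=2$. The distributions attached to two secrets are correlated only through probes on which they select at least two common coordinates. In each block, the two coordinates must be ones on which the secrets agree, which has probability about $q^{-4}$. The probe must also be informative for both secrets, which costs a further factor of about $q^{-1}$. The correlation is thus about $q^{-5m}\approx k^{-5/2}$. A table contains $q$ times as much information as an observer holds, so this estimate fails for only a $d^{-\Omega(r)}$ fraction of pairs of secrets.

### 4.2 An Estimator without Finite Variance

**Theorem 4.2 (Guarantee for Algorithm 1).** *Let $p\in(1,2]$ and $d\ge2$. Suppose that $\mathbb P$ has a $k$-sparse mean $\mu^\star$ and that $\mathbb E|\langle v,X-\mu^\star\rangle|^p\le\sigma^p$ for every unit vector $v$. Let $\epsilon\le1/200$, $\delta\le1/2$ and $n\ge C(k\log d+\log(1/\delta))/\epsilon$, where $C$ is universal. Under strong contamination, Algorithm 1 runs in polynomial time and, with probability at least $1-\delta$, satisfies*

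$$
\|\hat\mu-\mu^\star\|\le C\rho+\big\|[\mu^\star]_{\mathcal W}\big\|,\qquad
\mathcal W=\Big\{j:|\mu^\star_j|\le\frac{C\rho}{\log(\epsilon n/\log(d/\delta))}\Big\},
$$

*where $\rho=\sigma\epsilon^{1-1/p}$.*

The rate $\rho$ is optimal, since an adversary can imitate or remove an atom of mass about $\epsilon$ at distance about $\sigma\epsilon^{-1/p}$. The theorem gives error $O(\rho)$ in two cases:

1. when $n\gtrsim k\log(d/\delta)/\epsilon$ and $\mu^\star_{\min}\gtrsim\rho/\log(2k)$;
2. when $n\gtrsim e^{\sqrt k}\log(d/\delta)/\epsilon$, with no condition on the signal.

**Comparison to the existing results.** The first case extends the statistical guarantee of [MCH+23] to infinite variance, up to a logarithm in the sample size. It also removes their third-moment condition and weakens their signal condition. The price is polynomial rather than near-linear time. In the second case, the sample size is $d^{o(1)}/\epsilon$ for constant $\delta$ whenever $k=o(\log^2d)$. We know of no earlier polynomial-time guarantee of this kind, even for $p=2$.

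## 5 Proofs

Section 5.1 collects general lemmas. Sections 5.2–5.4 prove Theorem 4.1, and Section 5.5 proves Theorem 4.2.

### 5.1 Preliminaries

Let $\mathbb Q_0$ be a distribution on a finite set, and let $\mathbb Q_\vartheta$ have density $\mathcal L_\vartheta$ with respect to it. Define $\chi(\vartheta,\vartheta')=\mathbb E_0[\mathcal L_\vartheta\mathcal L_{\vartheta'}]-1$. The next lemma is a version of the argument in [FGR+17].

**Lemma 5.1.** *Let $\vartheta,\vartheta'$ be independent draws from a prior, and suppose that $\chi\ge0$. Suppose also that $\chi\le\gamma$ outside an event $\mathcal B$, and that $\mathbb E[\chi\mathbf 1_{\mathcal B}]\le\xi\gamma$. Let $n\le1/(4\gamma)$. For every query $f$, the value $\mathbb E_0f$ is a valid answer of $\mathrm{VSTAT}(n)$ for $\mathbb Q_\vartheta$, except with probability $\sqrt\xi$ over $\vartheta$.*

*Proof.* Put $\Delta_\vartheta=\mathbb E_\vartheta f-\mathbb E_0f$ and $V=\operatorname{Var}_0(f)$. We may assume $V>0$. Let $\mathcal A=\{\vartheta:\Delta_\vartheta^2>2\gamma V\}$, and let $a$ be its probability. By Cauchy–Schwarz,

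$$
a\sqrt{2\gamma V}\le\mathbb E_0\Big[(f-\mathbb E_0f)\,\mathbb E_{\vartheta\sim\text{prior}}\big[\mathbf 1_{\mathcal A}\operatorname{sign}(\Delta_\vartheta)(\mathcal L_\vartheta-1)\big]\Big]\le\sqrt{V(a^2\gamma+\xi\gamma)}.
$$

Hence $a^2\le\xi$. For $\vartheta\notin\mathcal A$, write $P=\mathbb E_\vartheta f$. Then $V\le P(1-P)+|\Delta_\vartheta|$, so either $|\Delta_\vartheta|\le4\gamma$ or $\Delta_\vartheta^2\le4\gamma P(1-P)$. ∎

The following is the standard filtering argument [DK23].

**Lemma 5.2 (Filter).** *Let $\mathcal M$ be either matrix set in Algorithm 1, and write $\|x\|_M^2=x^\top Mx$. Suppose that $y_1,\dots,y_J$ admit a vector $\nu$ and a set $G$ of at least $0.9J$ indices such that*

$$\frac1J\sum_{i\in G}\|y_i-\nu\|_M^2\le C_0\qquad\text{for all }M\in\mathcal M.$$

*Then one can compute in polynomial time a vector $\hat\nu$ with $\|\hat\nu-\nu\|_M\le2\sqrt{C_0}$ for all $M\in\mathcal M$.*

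*Proof.* Start with weights $w_i=1$, and let $\hat\nu$ denote the current weighted mean. By semidefinite programming, find $M\in\mathcal M$ that maximizes

$$V=\frac1J\sum_iw_i\tau_i,\qquad\tau_i=\|y_i-\hat\nu\|_M^2,$$

up to an additive $C_0$. If $V\le3C_0$, return $\hat\nu$. Otherwise multiply each $w_i$ by $1-\tau_i/\max_{l:w_l>0}\tau_l$ and repeat. Each round sets another weight to zero.

We claim that $G$ never loses more total weight than its complement. Suppose that this holds so far. Then $a=J^{-1}\sum_Gw_i\ge0.8$. Let $\nu_G$ be the weighted mean over $G$. Since $a(\nu_G-\hat\nu)=-J^{-1}\sum_{i\notin G}w_i(y_i-\hat\nu)$, Cauchy–Schwarz gives

$$a^2\|\nu_G-\hat\nu\|_M^2\le0.1V. \tag{1}$$

Thus $J^{-1}\sum_Gw_i\tau_i\le C_0+V/8$. This is less than $V/2$ when $V>3C_0$, which proves the claim.

At termination, every $M\in\mathcal M$ has value at most $4C_0$. Inequality (1) gives $\|\nu_G-\hat\nu\|_M\le0.8\sqrt{C_0}$. Jensen's inequality gives $\|\nu_G-\nu\|_M\le\sqrt{C_0/0.8}$. Adding these bounds completes the proof. ∎

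**Lemma 5.3 (Consequence of [DKP20, Theorem 1.4]).** *Let $W_1,\dots,W_J$ be i.i.d. in $\mathbb R^D$ with $\mathbb EWW^\top\preceq I$, and let $J\ge C(D\log(2D)+\log(1/\tau))$. With probability at least $1-\tau$, some set $G$ of at least $0.99J$ indices satisfies $J^{-1}\sum_GW_iW_i^\top\preceq CI$. Here $C$ is universal.*

The last lemma is a form of the little Grothendieck theorem [Pis12].

**Lemma 5.4.** *If $\mathbb E|\langle v,W\rangle|\le\|v\|$ for all $v$, then there is a set $\mathcal E$ with $\Pr(W\in\mathcal E)\ge0.99$ and $\mathbb E[WW^\top\mathbf 1_{\mathcal E}(W)]\preceq900I$.*

*Proof.* Let $M$ maximize $\mathbb E\sqrt{1+W^\top MW}$ over positive semidefinite matrices of trace one, and put $\omega=\sqrt{1+W^\top MW}$. For an independent $g\sim N(0,M)$,

$$\mathbb E\omega\le1+\sqrt{\pi/2}\,\mathbb E|\langle g,W\rangle|\le3.$$

For a unit vector $v$, the derivative at $M$ in the direction $vv^\top-M$ is nonpositive. By concavity and monotone convergence, we may differentiate inside the expectation. This gives $\mathbb E[\langle v,W\rangle^2/\omega]\le\mathbb E[W^\top MW/\omega]\le3$. Take $\mathcal E=\{\omega\le300\}$. ∎

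### 5.2 The Basic Block

Fix integers $q\ge2$, $\lambda\ge3$ and $D\ge1$, and put $A=q^{\lambda-1}$. The set of *addresses* is

$$\Xi=[q]^{[\lambda]\times[q]}\times[D].$$

An address $\xi$ thus has entries $\xi_{c,i}\in[q]$ for $(c,i)\in[\lambda]\times[q]$, and one further entry in $[D]$. A *table* is a function $g:\Xi\to[A]$. The *slice* $\Xi_{c,i,a}=\{\xi:\xi_{c,i}=a\}$ contains a $1/q$ fraction of the addresses.

**Probes.** A probe is generated as follows. Draw a uniform center $z\in[q]^{[\lambda]\times[q]}$. Then, independently for each *position* $u\in[q]^\lambda$, draw:

- an address $\xi^u$ with $\xi^u_{c,i}=z_{c,i}$ whenever $i\ne u_c$, and with all other entries independent and uniform;
- a uniform symbol $y^u\in[A]$.

Position $u$ is an *alarm* for $g$ if $g(\xi^u)=y^u$. The probe is *isolating* for $g$ if there is exactly one alarm.

**Observers.** An observer of color $c$ is a tuple $(c,i,a,f)$ with $i,a\in[q]$ and $f:\Xi_{c,i,a}\to[A]$. It *fires* if

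$$z_{c,i}=a\qquad\text{and}\qquad f(\xi^u)\ne y^u\ \text{ for all }u\text{ with }u_c\ne i.$$

When $z_{c,i}=a$, all these addresses lie in the domain of $f$. Firing is defined without reference to a table.

Suppose that a probe is isolating for $g$, with its alarm at $u^*$. For each color $c$, it *selects* the observer

$$o_c(g)=\big(c,\ u^*_c,\ a_c,\ g|_{\Xi_{c,u^*_c,a_c}}\big),\qquad a_c=z_{c,u^*_c}.$$

Every selected observer fires, since the only alarm lies in its blind spot $\{u:u_c=u_c^*\}$.

**Lemma 5.5.** *The probability $\pi_0$ that a probe is isolating does not depend on $g$. Every observer fires with the same probability $\pi_1$, and $\pi_1\le e\pi_0/q^2$. Conditioned on the probe being isolating, the pairs $(u^*_c,a_c)$, $c\in[\lambda]$, are independent and uniform on $[q]^2$. Moreover, $\xi^{u^*}$ is uniform on $\Xi$ and independent of these pairs.*

*Proof.* The alarm indicators are i.i.d. Bernoulli$(1/A)$ and independent of the center and the addresses. There are $qA$ positions, and an observer checks $qA-A$ of them. Hence

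$$\pi_0=q(1-1/A)^{qA-1},\qquad\pi_1=q^{-1}(1-1/A)^{qA-A}.$$

It follows that $\pi_1/\pi_0=q^{-2}(1+\frac1{A-1})^{A-1}\le e/q^2$.

After conditioning, $u^*$ is uniform and independent of the center and the addresses. Given $u^*$, the address $\xi^{u^*}$ is uniform and uses none of the entries $z_{c,u^*_c}$. This proves the remaining claims. ∎

The next lemma is the source of the exponent $5/2$.

**Lemma 5.6.** *Suppose that the tables $g,g'$ agree on a fraction $\delta$ of the addresses, and let $c\ne c'$. The probability that a probe is isolating for both tables, with $o_c(g)=o_c(g')$ and $o_{c'}(g)=o_{c'}(g')$, is at most $\pi_0(2\delta+1/q)^5$.*

*Proof.* The claim is trivial if $\delta>1/2$, so assume $\delta\le1/2$.

Let $n_i$ be the number of values $a$ for which $g=g'$ on all of $\Xi_{c,i,a}$, and put $s_c=q^{-2}\sum_in_i$. The tables agree on the union of these slices, so

$$\delta\ge1-\prod_i(1-n_i/q)\ge1-e^{-qs_c}.$$

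Therefore $s_c\le2\delta/q$, and likewise $s_{c'}\le2\delta/q$.

Condition on the probe being isolating for $g$, with its alarm at $u^*$. The event in the lemma then requires two things.

First, the tables must agree on both selected slices. By Lemma 5.5, this has probability $s_cs_{c'}$.

Second, $g'$ must have an alarm at some $u$ with $u_c=u^*_c$ and $u_{c'}=u^*_{c'}$. Condition further on all the pairs in Lemma 5.5, which determine whether the first requirement holds. At $u^*$, an alarm for $g'$ means that $g'(\xi^{u^*})=g(\xi^{u^*})$, which has probability $\delta$. At each of the other $q^{\lambda-2}-1$ positions, $y^u$ is uniform on $A-1$ symbols given the addresses. The second requirement thus has conditional probability at most

$$\delta+\frac{q^{\lambda-2}-1}{q^{\lambda-1}-1}\le\delta+\frac1q.$$

Finally, $(2\delta/q)^2(\delta+1/q)\le(2\delta+1/q)^5$. ∎

### 5.3 The Hard Distributions

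**Parameters.** Put $K=\lceil45R^2\rceil$ and $h=\lceil48r\rceil+52$. Choose $q>4h+2$ so large that

$$\Big(\frac q{4h+2}\Big)^5\ge\Gamma^{\alpha-\eta/2},\qquad\text{where }\Gamma=3q^{4-4/p}. \tag{2}$$

This is possible because $(4-4/p)\alpha=5$. Put $\theta_0=1/\log_2q$ and $\lambda=\max\{K,\lceil(6q^2)^{1/\theta_0}\rceil\}$. These constants depend only on $p,\eta,R,r$.

Let $m$ be the largest integer with $2\Gamma^m\le k$, and set $N=q^{2m}$. By increasing $C$, we may assume that $m$ is as large as we need. Define

$$H=A^{m|\Xi|/q}=A^{mDq^{\lambda q-1}},$$

where $D$ is the largest integer with $H^3\le d$. Since $d\ge k^C\ge2^{mC}$, we have $D\ge1$ for large $C$. Using $A\ge\max\{\lambda,q\}$, we obtain

$$H^3\le d\le H^6,\qquad H\ge(\lambda q)^{6m}. \tag{3}$$

**A code.** We need a set $\mathcal C\subset[\lambda]^m$ with three properties:

- it is closed under adding the all-ones vector modulo $\lambda$;
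- distinct words agree in fewer than $\theta_0m$ places;
- its size $\Lambda$ lies in $[\Lambda_0,2\Lambda_0]$, where $\Lambda_0=3^mN^{1-2/p}$.

We build it greedily. While $|\mathcal C|<\Lambda_0\le(3q^2)^m$, the number of words that agree with some codeword in at least $\theta_0m$ places is at most $|\mathcal C|2^m\lambda^{m-\theta_0m}<\lambda^m$. We may therefore add another word together with all its shifts. The process stops with $\Lambda<\Lambda_0+\lambda\le2\Lambda_0$.

Note that $\Lambda N\le2\Gamma^m\le k$. By (3), we also have $\Lambda^2\le H$ and $\Lambda N\le H$.

**Coordinates.** A coordinate is a tuple $j=(w,\ell,o_1,\dots,o_m)$, where $w\in\mathcal C$, $\ell\in[H]$, and $o_b$ is an observer of color $w_b$. There are $\Lambda NH^2\le d$ such tuples. Any remaining coordinates of $\mathbb R^d$ are identically zero.

A *product probe* $\phi$ consists of $m$ independent probes. Put $F_j(\phi)=1$ if, for every $b$, the observer $o_b$ fires on the $b$th probe. Otherwise put $F_j(\phi)=0$.

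**Secrets.** A secret $\vartheta$ consists of tables $g_1,\dots,g_m$ and labels $\ell_w\in[H]$ for $w\in\mathcal C$. Its support consists of the coordinates $(w,\ell_w,o_1,\dots,o_m)$ in which each $o_b$ holds a slice of $g_b$. There are $\Lambda N$ of them.

A product probe is isolating if its $b$th component is isolating for $g_b$ for every $b$. In that case it selects the $\Lambda$ coordinates

$$j_w=\big(w,\ell_w,o_{w_1}(g_1),\dots,o_{w_m}(g_m)\big),\qquad w\in\mathcal C.$$

**A sample with bias $\beta$.** Draw $T=\lceil\lambda/\pi_0^m\rceil$ independent product probes $\phi^1,\dots,\phi^T$. If $\phi^{t^*}$ is the first isolating one, put $\mathcal S_\vartheta=\{(t^*,j_w):w\in\mathcal C\}$. If none is isolating, put $\mathcal S_\vartheta=\emptyset$.

Given the probes, draw independent signs $\zeta_{t,j}\in\{\pm1\}$, with mean $\beta$ on $\mathcal S_\vartheta$ and mean zero elsewhere. Set

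$$Y_j=\sum_{t=1}^T\zeta_{t,j}F_j(\phi^t).$$

An isolating probe exists with probability $\omega\ge1-e^{-\lambda}$, and $\omega$ does not depend on $\vartheta$. Define $Z=KY\sqrt{N/\Lambda}\,/\omega$.

**Lemma 5.7.** *Let $\beta=1/K$. Then $\mathbb EZ$ equals $(\Lambda N)^{-1/2}$ on the support of $\vartheta$ and vanishes elsewhere. Moreover, $\operatorname{Cov}(Z)\preceq(5/\lambda)I$ and $\mathbb E|Z_j|^p\le(6R)^{-p}$.*

*Proof.* Let $S$ be the indicator vector of the selected coordinates. Given the probes, $Y$ has independent coordinates and mean $S/K$. By Lemma 5.5, each support coordinate is selected with probability $\omega/N$. This gives the mean.

The number of firings of a coordinate is binomial with mean $\nu=T\pi_1^m\le2\lambda e^m/N$. The law of total covariance gives

$$\operatorname{Cov}(Y)\preceq\nu I+K^{-2}\operatorname{Cov}(S). \tag{4}$$

Fix a unit vector $v$, and condition on the existence of an isolating probe. By Lemma 5.5,

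$$\langle v,S\rangle=U:=\sum_{w\in\mathcal C}v_w(\tau_{1,w_1},\dots,\tau_{m,w_m}),$$

where the $\tau_{b,c}$ are i.i.d. uniform on $[q]^2$. Here $v_w$ lists the entries of $v$ on the support coordinates with word $w$. Thus $\sum_w\mathbb Ev_w^2\le1/N$ and $(\mathbb EU)^2\le\Lambda/N$.

Write $v_w=\sum_{B\subset[m]}v_{w,B}$ for the Hoeffding decomposition. The term $v_{w,B}$ depends only on the variables $\tau_{b,w_b}$ with $b\in B$, and has mean zero in each of them. Two terms are orthogonal unless they have the same $B$ and their words agree on $B$. For $B\ne\emptyset$, closure under shifts implies that at most $\Lambda/\lambda$ codewords have a given restriction to $B$. Cauchy–Schwarz within each such class yields $\operatorname{Var}(U)\le\Lambda/(\lambda N)$.

Removing the conditioning, we obtain

$$\operatorname{Var}\langle v,S\rangle=\omega\operatorname{Var}(U)+\omega(1-\omega)(\mathbb EU)^2\le\frac{2\Lambda}{\lambda N}.$$

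Since $\Lambda\ge3^m$, we have $\nu\le2\Lambda/(K^2\lambda N)$ for large $m$. Hence (4) gives $\operatorname{Cov}(Z)\preceq4I/(\lambda\omega^2)\preceq5I/\lambda$.

Finally, $|Y_j|$ is at most the number of firings, whose third moment is at most $\nu+3\nu^2+\nu^3\le5\nu$. Using $N/\Lambda\le3^{-m}N^{2/p}$, we get

$$\mathbb E|Z_j|^p\le5\nu\Big(\frac{2K^2N}\Lambda\Big)^{p/2}\le10\lambda(2K^2)^{p/2}(e/3)^m.$$

The right-hand side tends to zero as $m$ grows. ∎

**Adding outliers.** Put

$$\kappa=\min\{1,K\epsilon\},\qquad\kappa'=\frac{\kappa K}{K+1-\kappa},\qquad a=\frac{3R\sqrt\epsilon}{\kappa'}.$$

Note that $\kappa'\ge\kappa/2\ge\epsilon$. A draw $X$ from $\mathbb Q_\vartheta$ is:

1. zero, with probability $1-\kappa$;
2. $aZ$ with bias $\beta=1/K$, with probability $\kappa K/(K+1)$;
3. $aZ$ with bias $\beta=-1$, with probability $\kappa/(K+1)$.

Let $\mathbb P_\vartheta$ be the law of $X$ conditioned on the first two cases. The third case has probability at most $\epsilon$, so $\mathbb Q_\vartheta=(1-\epsilon)\mathbb P_\vartheta+\epsilon\mathbb B_\vartheta$ for some distribution $\mathbb B_\vartheta$.

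### 5.4 Proof of Theorem 4.1

**Clean data.** Under $\mathbb P_\vartheta$, the second case has probability $\kappa'$. By Lemma 5.7, $\|\mu_\vartheta\|=3R\sqrt\epsilon$, and $\mu_\vartheta$ has $\Lambda N\le k$ equal nonzero entries. The operator norm of the covariance is at most

$$\frac{9R^2\epsilon}{\kappa'}\Big(\frac5\lambda+1-\kappa'\Big).$$

If $\kappa=1$, then $\kappa'=1$ and this is at most $45R^2/\lambda\le1$. Otherwise $\kappa'\ge K\epsilon/2$, and it is at most $36R^2/K\le1$. Moreover,

$$\mathbb E|X_j-\mu_{\vartheta,j}|^p\le2^pa^p\kappa'(6R)^{-p}=\epsilon^{p/2}(\kappa')^{1-p}\le\epsilon^{1-p/2}.$$

**Correlations.** We allow queries to see all probes and signs, together with a bit that records whether case 1 occurred. In case 1 we draw probes as usual and take all signs unbiased. The vector $X$ is a function of these data that does not depend on $\vartheta$, so this only helps the algorithm. Let $\mathbb Q_0$ be the law of the data when all signs are unbiased.

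The density $\mathcal L_\vartheta$ equals $1$ in case 1. Otherwise it equals

$$\mathbb E_\beta\prod_{(t,j)\in\mathcal S_\vartheta}(1+\beta\zeta_{t,j}),$$

where $\beta=1/K$ with probability $K/(K+1)$ and $\beta=-1$ otherwise. In particular, $\mathbb E\beta=0$. With $\beta'$ an independent copy of $\beta$, averaging over the signs gives

$$\chi(\vartheta,\vartheta')=\kappa\,\mathbb E\Big[(1+\beta\beta')^{|\mathcal S_\vartheta\cap\mathcal S_{\vartheta'}|}-1\Big].$$

For an integer $x\ge0$, we have $\mathbb E(1+\beta\beta')^x-1=\sum_{i\ge2}\binom xi(\mathbb E\beta^i)^2$. Let $M$ be the number of words with $\ell_w=\ell'_w$. The intersection has at most $M$ elements, so

$$0\le\chi(\vartheta,\vartheta')\le\kappa\,2^M\Pr\big(|\mathcal S_\vartheta\cap\mathcal S_{\vartheta'}|\ge2\big). \tag{5}$$

Let $\delta_b$ be the fraction of addresses on which $g_b$ and $g'_b$ agree, and let $\bar\delta$ be the average of the $\delta_b$. Call the pair of secrets *bad* if $M\ge h$ or $\bar\delta\ge h/q$.

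**Pairs that are not bad.** Suppose that the intersection has at least two elements. Then some product probe is isolating for both secrets and selects the same $j_w$ and $j_{w'}$ for two distinct words. There are at most $h^2T$ choices of the probe and the words. By Lemma 5.6 and independence of the blocks, each choice has probability at most

$$
\pi_0^m\prod_{b:\,w_b\ne w'_b}\Big(2\delta_b+\frac1q\Big)^5
\le\pi_0^mq^{5\theta_0m}\prod_{b=1}^m\Big(2\delta_b+\frac1q\Big)^5
\le\pi_0^m\Big(\frac{4h+2}q\Big)^{5m}.
$$

The first inequality uses the distance of the code. The second uses $q^{\theta_0}=2$ and the AM–GM inequality. Since $T\pi_0^m\le2\lambda$, inequality (5) gives

$$\chi\le\gamma:=\kappa\,2^{h+1}h^2\lambda\Big(\frac{4h+2}q\Big)^{5m}.$$

**Bad pairs.** Draw $\vartheta$ and $\vartheta'$ independently and uniformly. Then $M\sim\operatorname{Bin}(\Lambda,1/H)$. Since $\Lambda\le\sqrt H$,

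$$\Pr(M\ge h)\le H^{-h/2},\qquad\mathbb E4^M=(1+3/H)^\Lambda\le2.$$

The total number of agreeing table entries is $\operatorname{Bin}(m|\Xi|,1/A)$. Since $A\ge q^2$, the Chernoff bound gives

$$\Pr(\bar\delta\ge h/q)\le\Big(\frac{eq}{hA}\Big)^{hm|\Xi|/q}\le H^{-h/2}.$$

By (5) and Cauchy–Schwarz, $\mathbb E[\chi\mathbf 1_{\rm bad}]\le2\kappa H^{-h/4}$. By (3), $\gamma\ge2\kappa/H$. Lemma 5.1 therefore applies with $\xi=H^{1-h/4}$, and

$$\sqrt\xi\le d^{-(h-4)/48}\le d^{-r-1}.$$

**Putting everything together.** We have $\kappa\le K\epsilon$ and $k<2\Gamma^{m+1}$. By (2), there is a constant $c=c(p,\eta,R,r)>0$ such that

$$\frac1{4\gamma}\ge\frac{c\,k^{\alpha-\eta/2}}\epsilon\ge\frac{k^{\alpha-\eta}}\epsilon$$

for all large $k$.

Let the oracle return $\mathbb E_0f$ whenever this is a valid answer, and the exact expectation otherwise. Fix the algorithm's random bits, and consider the run in which every answer is $\mathbb E_0f$. Its queries and its output $\hat\mu$ do not depend on $\vartheta$. By Lemma 5.1 and a union bound over $d^r$ queries, this is the actual run for all but a $1/d$ fraction of secrets.

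If $M=0$, then $\mu_\vartheta$ and $\mu_{\vartheta'}$ have disjoint supports, so they are more than $2R\sqrt\epsilon$ apart. Hence

$$\Pr_\vartheta\big(\|\hat\mu-\mu_\vartheta\|\le R\sqrt\epsilon\big)^2\le\Pr(M\ge1)\le H^{-1/2}.$$

The success probability for a uniform secret is thus at most $1/d+H^{-1/4}\le1/10$. Averaging over the random bits gives a secret for which the same bound holds. ∎

### 5.5 Proof of Theorem 4.2

**Pre-processing.** Put $\mu=\mu^\star/(40\rho)$, and write the rescaled group means before corruption as $\mu+W_i$. At most $0.01J$ groups are corrupted, and each group has at least $1/(400\epsilon)$ members.

For independent centered variables and $p\in[1,2]$, the von Bahr–Esseen inequality [vBE65] states that $\mathbb E|\sum_i\xi_i|^p\le2\sum_i\mathbb E|\xi_i|^p$. It gives $\mathbb E|\langle v,W_i\rangle|\le\|v\|$ for all $v$. Let $\mathcal E$ be the set from Lemma 5.4.

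By Markov's and Hoeffding's inequalities, the following hold with probability at least $1-\delta/3$:

- at most $0.02J$ of the $W_i$ lie outside $\mathcal E$;
- in each coordinate, at most $0.3J$ of the $W_i$ exceed $5$ in magnitude.

On this event, $|z_j-\mu_j|\le6$ for all $j$. The set $G$ of uncorrupted groups with $W_i\in\mathcal E$ has at least $0.97J$ elements.

**The slow truncation.** Fix an integer vector $z$ with $\|z-\mu\|_\infty\le6$. Put $b=\mu-z$, $t=W+b$ and $\widehat W=\psi(t)-b$. A clean point is transformed in Stage 1 into $\mu+\widehat W$.

Let $\varphi(t)=t\sin\theta(t)$, applied to each coordinate. Expanding the products gives

$$\widehat W\widehat W^\top+\varphi(t)\varphi(t)^\top=WW^\top+\Delta,$$

where

$$\Delta_{jl}=t_jt_l\big(\cos(\theta(t_j)-\theta(t_l))-1\big)+b_j(t_l-\psi(t_l))+b_l(t_j-\psi(t_j)).$$

The first term vanishes if $t_jt_l=0$. Otherwise, since $x^2\le e^x+e^{-x}$, its magnitude is at most

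$$\frac{\pi^2}{8L^2}|t_jt_l|\log^2|t_j/t_l|\le\frac{\pi^2}{8L^2}(t_j^2+t_l^2).$$

For the other terms, we have $|x-\psi(x)|\le e^{-L}x^2\le x^2/L^2$. Since $\mathbb E[t_j^2\mathbf 1_{\mathcal E}]\lesssim1$, it follows that

$$\mathbb E\big[\widehat W\widehat W^\top\mathbf 1_{\mathcal E}\big]\preceq900I+\bar\Delta,\qquad\max_{j,l}|\bar\Delta_{jl}|\lesssim L^{-2}. \tag{6}$$

The entries of $\widehat W\widehat W^\top$ are bounded by $49e^{4L}$. Each depends on $z$ through at most two coordinates, which take at most $13^2$ values. We apply Hoeffding's inequality and a union bound. With probability at least $1-\delta/3$, for all admissible $z$, the empirical version of the left side of (6) is within

$$O\big(e^{4L}\sqrt{\log(d/\delta)/J}\big)=O(e^{-L})$$

of its expectation in every entry. Since $s\le L^2$, we conclude that $J^{-1}\sum_{i\in G}\|\widehat W_i\|_M^2\le C_0$ for all $M\in\mathcal M_s$.

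**Stage 1.** The set $\mathcal M_s$ contains $vv^\top$ for every $s$-sparse unit vector $v$. By Lemma 5.2, $\tilde\mu-\mu$ has norm at most $2\sqrt{C_0}$ on every set of at most $s$ coordinates.

Put $\tau=2\sqrt{C_0/s}$ and $B=\{j:|\tilde\mu_j-\mu_j|>\tau\}$. Then $|B|<s$. Since $I\subset\operatorname{supp}(\mu)\cup B$, we have $|I|\le k+s$. If $j\notin I$ and $|\mu_j|>2\tau$, then $j\in B$ and $|\mu_j|\le2|\tilde\mu_j-\mu_j|$. Therefore

$$\|[\mu]_{I^c}\|\le4\sqrt{C_0}+\big\|[\mu]_{\{j:|\mu_j|\le2\tau\}}\big\|. \tag{7}$$

**Stage 2.** Recall that $J=e^{10L}\log(d/\delta)$ and $s\le L^2$. The assumption on $n$ thus makes $J$ a sufficiently large multiple of $(k+s)\log d+\log(1/\delta)$.

Apply Lemma 5.3 to the vectors $[W_i]_{I'}\mathbf 1_{\mathcal E}(W_i)/30$, and take a union bound over all $I'$ with $|I'|\le k+s$. With probability at least $1-\delta/3$, its conclusion holds for every such set, and hence for $I$. Intersecting the resulting index set with $G$ leaves at least $0.9J$ groups. Lemma 5.2 now bounds the error on $I$ by $2\sqrt{C_0}$.

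Combine this with (7) and multiply by $40\rho$. Since $\tau\lesssim1/L$, the theorem follows. ∎

## 6 Conclusion

In the statistical query model, robust sparse mean estimation under bounded covariance requires at least $k^{5/2-o(1)}/\epsilon$ samples, so the quadratic description of its computational gap is incomplete. Polynomial-time estimation with optimal error and logarithmic dependence on $d$ nevertheless remains possible, even with infinite variance.

Our two bounds do not match. We do not know whether $\operatorname{poly}(k,\log d)/\epsilon$ samples suffice for a polynomial-time estimator under bounded covariance alone. The lower bound applies to SQ algorithms, and it rules out every polynomial number of queries only when $\log d/\log k\to\infty$. It gives no super-quadratic bound for coordinate moments of order $8/3$ or more, which includes the third-moment setting of [MCH+23].
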